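# The price of unknown smoothness in quantile estimation under right censoring

Claude

*Autonomous unpublished manuscript*

---

Smoothing the product-limit quantile at a fixed level saves on the order of $D_\beta=n^{2\beta/(2\beta+1)}$ observations when the hazard has known Hölder smoothness $\beta>1$. We determine how much of this saving can be kept when the smoothness is unknown. The hazard is assumed bounded away from zero and the censoring distribution Lipschitz, with follow-up extending beyond the quantile. Consider all estimators whose mean square error never exceeds that of the product-limit quantile on a Hölder ball of smoothness $\alpha>1$. The largest saving that they can guarantee on a ball of smoothness $\beta>\alpha$ has exact order $(D_\alpha D_\beta)^{1/2}(\log n)^{\beta/(2\beta+1)}$. If one estimator must serve a compact interval of values $\beta>\alpha$, the exact order is $(D_\alpha D_\beta)^{1/2}(\log n)^{-1/(2\beta+1)}$. We also find the whole trade-off between saving and tolerated loss. In particular, a bandwidth rule that secures a saving of order $D_\beta$ on the smoother ball must lose the same order somewhere on the rougher one.

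---

KEY WORDS: Adaptive estimation; Bandwidth; Censoring; Deficiency; Quantile; Second-order minimax risk

## 1 INTRODUCTION

Let $\xi=Q(p)$ be the $p$th quantile of a lifetime distribution $F$, where $0<p<1$ is fixed. Let $\hat\xi$ be the quantile of the product-limit (PL) estimator of Kaplan and Meier (1958), computed from $n$ right-censored observations. For another estimator $\tilde\xi$, define the *saving*
$$
d_n(\tilde\xi,F)=n\left\{1-\frac{\mathrm{MSE}_F(\tilde\xi)}{\mathrm{MSE}_F(\hat\xi)}\right\}.
$$
This expresses the improvement as a number of observations and is a version of the deficiency of Hodges and Lehmann (1970). A negative saving is a loss.

Reiss (1980) and Falk (1984) showed that the deficiency of the sample quantile relative to suitable smoothers tends to infinity. Padgett (1986) introduced kernel quantile estimators for censored data, and Ghorai and Rejtő (1990) and Xiang (1995) studied their deficiency. For a density of smoothness $\beta>1$, balancing squared bias against the reduction in variance gives a saving of order
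$$
D_\beta=n^{2\beta/(2\beta+1)}.
$$
The required bandwidth depends on $F$. Sheather and Marron (1990) estimated it by a plug-in rule, and Padgett and Thombs (1989) used the bootstrap. For distribution and survival functions, Berg and Politis (2009) proposed a rule designed to adapt to the smoothness itself. Park (2006) used beta kernels with a bootstrap bandwidth at each level, and asked for a way to determine an optimal local or global bandwidth without the bootstrap.

In this paper, we determine up to constants what any method can achieve in the local problem, that is, at one fixed level. Let $\mathcal F_\beta$ be the Hölder balls of Section 2, and let $1<\alpha<\beta$. Under the assumptions of that section, we prove the following.

1. Suppose that a loss of at most $A\ge0$ is tolerated on $\mathcal F_\alpha$. Uniformly in $A$, the largest saving that can be guaranteed on $\mathcal F_\beta$ has order
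$$
\Pi_n(A)=(BD_\beta)^{1/2}\{\log(eD_\beta/B)\}^{\beta/(2\beta+1)},\qquad B=\min(A+D_\alpha,D_\beta).\tag{1}
$$
2. Suppose that no loss is tolerated on $\mathcal F_\alpha$, and that one estimator must serve all $\beta\in[\beta_1,\beta_2]$, where $\alpha<\beta_1<\beta_2$. Then it can save on the order of
$$
\Pi_n^*(\beta)=(D_\alpha D_\beta)^{1/2}(\log n)^{-1/(2\beta+1)}\tag{2}
$$
on every $\mathcal F_\beta$. No such estimator improves this order uniformly over any subinterval.

Thus an estimator that never loses can keep only the geometric mean of the two savings, up to the stated logarithms. In first-order pointwise estimation, adaptation costs a logarithmic factor (Lepski, 1990; Brown and Low, 1996). Here it costs a power of $n$.

Second-order minimax theory for distribution functions of known smoothness is due to Golubev and Levit (1996). Doing well on a subset under a bound on the maximum risk was studied for a normal mean by Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1983). Our proofs use the differential inequality method of Hodges and Lehmann (1951), a smooth version of Lepski's comparison of bandwidths, and unbiased estimation by adding imaginary noise (Stefanski, 1989). The replacement of $n$ by $n\log n$ in (1) at $A=0$ is related to the effect found by Lepski *et al.* (1999) for nonsmooth functionals.

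## 2 THE PRODUCT-LIMIT QUANTILE AND ITS KERNEL SMOOTHERS

In this section, we fix the model and collect the expansions needed later. We observe $\min(T_i,U_i)$ and $1\{T_i\le U_i\}$ for $i\le n$, where the lifetimes $T_i\sim F$ and censoring times $U_i\sim H$ are independent. Fix $\tau>0$. We assume throughout that $H$ is Lipschitz on $[0,\tau]$, with $H(0)=0$ and $H(\tau)<1$. Uncensored data are included.

Fix $L>0$, an infinitely differentiable hazard $\lambda_0$ on $[0,\tau]$, and $0<\varrho<\min\lambda_0$ such that $\int_0^\tau(\lambda_0-\varrho)>-\log(1-p)$. Let $\mathcal F_\beta$ consist of the continuous $F$ whose hazard $\lambda$ on $[0,\tau]$ satisfies
$$
\|\lambda-\lambda_0\|_\infty\le\varrho,\qquad \|\lambda-\lambda_0\|_{C^\beta}\le L.
$$
Here $\|\cdot\|_{C^\beta}$ is the Hölder norm. For integer $\beta$ it requires the derivative of order $\beta-1$ to be Lipschitz. We write $\|\cdot\|$ for the $L^2[0,\tau]$ norm, and put $f=F'$, $S=1-F$, $y=S(1-H)$ and
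$$
V(x)=\int_0^x\frac{\lambda}{y},\qquad \sigma^2=\frac{V(\xi)}{\lambda(\xi)^2},\qquad \nu=\frac1{f(\xi)^2\{1-H(\xi)\}}.
$$
With $\hat F_n$ the PL estimator, let $\hat Q_n(s)=\min[\tau,\inf\{x\ge0:\hat F_n(x)\ge s\}]$ for real $s$, and let $\hat\xi=\hat Q_n(p)$.

All statements are for sufficiently large $n$. Positive constants $c,C$ depend only on the fixed quantities above and on the smoothness indices or their range. We write $X\prec a_n$, or $X=O_\prec(a_n)$, if for every $\epsilon>0$ the probability of $|X|>n^\epsilon a_n$ decreases faster than every power of $n$, uniformly in $F$. The variables concerned have moments of at most polynomial growth, so these bounds pass to expectations.

Let $N$ count the observed failures and let $Y$ be the number at risk. Define the martingales
$$
M(x)=N(x)-\int_0^xY\lambda,\qquad Z(x)=\int_0^x\frac{dM}{ny}.
$$
We use the following consequence of the approximations of Major and Rejtő (1988). On a suitable probability space there is a Wiener process $W$ such that
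$$
\sup_{[0,\tau]}|\hat F_n-F-SZ|\prec n^{-1},\qquad \sup_{[0,\tau]}|\hat F_n-F-n^{-1/2}S\,W(V)|\prec n^{-1}.\tag{3}
$$
The bounds depend on $F$ and $H$ only through a lower bound for $y(\tau)$.

By Bernstein's inequality and a union bound, $\sup|Z|\prec n^{-1/2}$, and the increments of $Z$ over intervals of length $w\ge1/n$ are uniformly $\prec(w/n)^{1/2}$. The jumps of $\hat F_n$ on $[0,\tau]$ are $\prec n^{-1}$. Hence $\hat\xi-\xi\prec n^{-1/2}$ and
$$
p-F(\hat\xi)=(1-p)Z(\hat\xi)+O_\prec(n^{-1})=(1-p)Z(\xi)+O_\prec(n^{-3/4}).
$$
In particular $\mathrm{MSE}(\hat\xi)\asymp n^{-1}$. We may therefore work with
$$
\Gamma(\tilde\xi,F)=n^2\{\mathrm{MSE}_F(\hat\xi)-\mathrm{MSE}_F(\tilde\xi)\},
$$
which equals $d_n$ times a factor bounded away from zero and infinity.

If $\lambda$ is uniformly within $O(n^{-1/4})$ of a function with bounded Lipschitz constant, we obtain
$$
\hat\xi-\xi=-Z(\xi)/\lambda(\xi)+O_\prec(n^{-3/4}).\tag{4}
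$$
If $\lambda$ itself has bounded Lipschitz constant, then $\hat\xi-\xi=-Z(\hat\xi)/\lambda(\xi)+O_\prec(n^{-1})$. Since $\hat\xi$ is a bounded stopping time, $EZ(\hat\xi)^2=E\int_0^{\hat\xi}Y\lambda/(ny)^2$. Thus in this case
$$
\mathrm{MSE}(\hat\xi)=\sigma^2/n+O_\prec(n^{-3/2}).\tag{5}
$$

Let $K$ be a flat-top kernel: its Fourier transform $\hat K$ is even, infinitely differentiable and compactly supported, with $0\le\hat K\le1$ and $\hat K=1$ near zero. Then $K$ decreases rapidly and its moments of positive order vanish. The corresponding estimator of Padgett's type is
$$
\mathrm{KQ}_n(h)=\int\hat Q_n(p+hz)K(z)\,dz .
$$
Put $\kappa=1/(\lambda\circ Q)$. Let $G(s)=-n^{-1/2}\kappa(s)W(V(Q(s)))$ on $[0,F(\tau)]$, and $G(s)=0$ elsewhere. Define
$$
G_h=\int K(z)G(p+hz)\,dz,\qquad \gamma_i=\frac1{2\pi}\int\frac{1-\hat K(\omega)^i}{\omega^2}\,d\omega>0\quad(i=1,2).
$$

**Lemma 1.** *Let $\alpha>1$, $\alpha'=\min(\alpha,2)$, $c_1>0$ and $n^{-1/3}\le h\le n^{-c_1}$. Uniformly on $\mathcal F_\alpha$,*
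$$
\mathrm{KQ}_n(h)-\xi=b(h)+G_h+O_\prec(n^{-1}h^{-1/2}),\tag{6}
$$
*where $b(h)$ is nonrandom, and $|b(h)|\le Ch^{\beta+1}$ if $F\in\mathcal F_\beta$ with $\beta\ge\alpha$. Moreover,*
$$
n\,\mathrm{Cov}(G_h,G_0)=\sigma^2-\nu\gamma_1h+O(h^{\alpha'}),\qquad n\,\mathrm{Var}(G_h)=\sigma^2-\nu\gamma_2h+O(h^{\alpha'}).\tag{7}
$$
*For a two-sided Wiener process $W_0$ not depending on $h$,*
$$
n^{1/2}(G_{2h}-G_h)=\nu^{1/2}\int K(z)\{W_0(2hz)-W_0(hz)\}\,dz+O_{L^2}(h).\tag{8}
$$
*Finally, if $h_*=c_*n^{-1/(2\alpha+1)}$ with $c_*$ small enough, then*
$$
\Gamma(\mathrm{KQ}_n(h_*),F)\ge cD_\alpha,\qquad n^2E\{\mathrm{KQ}_n(h_*)-\xi-G_0\}^2\le CD_\alpha.\tag{9}
$$

*Proof.* Let $\bar K(z)=\int_{-\infty}^zK$. Since $\hat Q_n(s)=\int_0^\tau1\{\hat F_n(x)<s\}dx$,
$$
\mathrm{KQ}_n(h)=\int_0^{F(\tau)}\bar K\Big(\frac{p-\hat F_n(Q(s))}h\Big)Q'(s)\,ds.
$$
By (3), $\hat F_n(Q(s))=s+g(s)+O_\prec(n^{-1})$, where $g=-G/Q'$. Expand $\bar K$ about $(p-s)/h$. Endpoint effects are smaller than every power of $n$.

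The term of order zero defines $\xi+b(h)$, and the bound on $b(h)$ holds because $Q$ has smoothness $\beta+1$. The linear term is $G_h$. The quadratic term is
$$
\frac1{2h^2}\int K'\Big(\frac{p-s}h\Big)(g^2Q')(s)\,ds.
$$
It is $\prec n^{-1}h^{-1/2}$, because $\int K'=0$ and $(g^2Q')(s)-(g^2Q')(p)\prec n^{-1}(|s-p|+h)^{1/2}$. The remainder is $\prec n^{-1}+n^{-3/2}h^{-2}$. This proves (6).

Put $\kappa_1=\kappa\cdot(V\circ Q)$. Both $\kappa$ and $\kappa_1$ have smoothness $\alpha'$. Also, $(V\circ Q)'$ is Lipschitz and $\kappa(p)^2(V\circ Q)'(p)=\nu$. From $2\min(a,b)=a+b-|a-b|$ we get
$$
n\,\mathrm{Cov}\{G(s),G(s')\}=\tfrac12\{\kappa(s)\kappa_1(s')+\kappa_1(s)\kappa(s')\}-\tfrac\nu2|s-s'|+O\{(s-p)^2+(s'-p)^2\}.
$$
Integration, with $\pi|z|=\int(1-\cos\omega z)\omega^{-2}d\omega$, gives (7). Linearizing $V\circ Q$ gives
$$
n^{1/2}G(p+w)=-\kappa(p+w)W(V(\xi))+\nu^{1/2}W_0(w)+O_{L^2}(|w|),
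$$
and (8) follows.

At $h=h_*$, equations (5)–(7) yield $\Gamma\ge\nu\gamma_2nh-Cn^2h^{2\alpha+2}-o(nh)$. This proves the first part of (9). The second part follows from (6) and (7). □

The lemma holds for every radius $L$. Each $\mathcal F_\beta$ with $\beta>\alpha$ lies in a $C^\alpha$ ball of possibly larger radius, so we choose $c_*$ to make (9) valid on all the classes under consideration.

## 3 BOUNDS FOR ARBITRARY ESTIMATORS

In this section, we bound the saving of an arbitrary estimator $\tilde\xi$. We assume $\alpha>1/2$. Projection onto $[0,\tau]$ cannot increase the error, so we take $\tilde\xi\in[0,\tau]$. We keep the hazard fixed beyond $\tau$, identify $F$ with $\lambda$, and write
$$
\psi=n(\tilde\xi-\hat\xi),\qquad \mu(\lambda)=E_\lambda\psi,\qquad \Gamma(\lambda)=\Gamma(\tilde\xi,F).
$$

The likelihood ratio of $\lambda+g$ to $\lambda$ is
$$
\mathcal L(g)=\prod_{x\le\tau}(1+g/\lambda)^{dN(x)}\exp\Big(-\int_0^\tau gY\Big).
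$$
The formula $\mu(\lambda+g)=E_\lambda\{\psi\mathcal L(g)\}$ extends $\mu$ analytically to bounded complex $g$. We have
$$
|\mathcal L(g)|^2=\mathcal L(2\,\mathrm{Re}\,g+|g|^2/\lambda)\exp\Big(\int|g|^2Y/\lambda\Big),
$$
and the first factor is the likelihood ratio of the hazard $\lambda|1+g/\lambda|^2$. Therefore
$$
|\mu(\lambda+g)|\le(E_\lambda\psi^2)^{1/2}\exp(Cn\|g\|^2).\tag{10}
$$

The derivative of $\mu$ in a direction $a$ is $\partial_a\mu=E\{\psi\,\ell(a)\}$, where $\ell(a)=\int(a/\lambda)\,dM$ and $E\ell(a)^2\le Cn\|a\|^2$. Put
$$
a_\lambda(x)=\frac{\lambda(x)\,1\{0\le x\le\xi\}}{y(x)\lambda(\xi)},\qquad a_0=a_{\lambda_0}.
$$
Call $\lambda$ *$\delta$-regular* if $\lambda-\lambda_0$ is uniformly within $\delta$ of a function with Lipschitz constant at most one. If $\lambda\in\mathcal F_\alpha$ is $2D_\alpha^{-1/2}$-regular, then (4) says that $n(\hat\xi-\xi)=-\ell(a_\lambda)+O_\prec(n^{1/4})$. Since $\Gamma=-2E\{\psi\,n(\hat\xi-\xi)\}-E\psi^2$, it follows for every bounded $a$ that
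$$
\Gamma(\lambda)\le2\,\partial_a\mu(\lambda)-\tfrac12E_\lambda\psi^2+C\{n\|a-a_\lambda\|^2+D_\alpha\}.\tag{11}
$$

For $h\le1$, let $a^h$ be the convolution of $a$, extended by zero, with a fixed smooth probability density rescaled to $[-h,h]$. Then $\|a^h\|_{C^\beta}\le Ch^{-\beta}\|a\|_\infty$. For $D_\alpha\le B\le n$ put $h_B=B/n$, and note that
$$
h_B^{-\alpha}\le B^{1/2},\qquad B^{-1}\le h_B.\tag{12}
$$
Call $\lambda$ *$B$-central* if it is $B^{-1/2}$-regular and satisfies the conditions defining $\mathcal F_\alpha$ with $\varrho/2$ and $L/2$.

**Lemma 2.** *Suppose that $d_n(\tilde\xi,F)\ge-A$ on $\mathcal F_\alpha$, where $A\ge0$ and $B=A+D_\alpha\le n$. Then $|\mu(\lambda)|\le CB^{1/2}$ for every $B$-central $\lambda$.*

*Proof.* Let $\xi,y,\sigma^2$ be those of $\lambda$. For $|t|\le cB^{-1/2}$ define
$$
e_t(x)=\frac{\lambda(x)1\{0\le x\le\xi-\sigma^2t\}}{y(x)\lambda(\xi)},\qquad \lambda^{(t)}=\lambda+\int_0^te_s^{h_B}\,ds.
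$$
By (12), for small $c$ these hazards belong to $\mathcal F_\alpha$ and are $2B^{-1/2}$-regular.

Their quantiles satisfy $\xi_t-\xi=O(|t|)$. Equating cumulative hazards at the quantiles gives
$$
\lambda(\xi)(\xi_t-\xi)+tV(\xi)/\lambda(\xi)=O(B^{-1}+h_B).
$$
Hence $\xi_t=\xi-\sigma^2t+O(h_B)$. Outside a set of length $O(h_B)$, the bounded functions $e_t^{h_B}$ and $a_{\lambda^{(t)}}$ therefore differ by $O(B^{-1/2}+h_B)$. Their squared $L^2$ distance is thus $O(h_B)$.

Put $u(t)=\mu(\lambda^{(t)})$. By (11), the hypothesis and $E\psi^2\ge u^2$,
$$
u'(t)\ge u(t)^2/4-CB,\qquad |t|\le cB^{-1/2}.
$$
Suppose $u(0)>C'B^{1/2}$ with $C'$ large. Then $u'\ge u^2/8$ for $t\ge0$, so $u$ becomes infinite by time $8/u(0)<cB^{-1/2}$. This is impossible. Reversing time gives the lower bound on $u(0)$. □

**Lemma 3.** *Let $R\ge2$, and let $g$ be entire with values in a Banach space. Suppose that its norm is at most $\exp(R^2+|z|^2)$ everywhere and at most one on $[-R,R]$. Then its norm is bounded by an absolute constant on $|z|\le1/R$.*

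*Proof.* The logarithm of the norm is subharmonic. On either half of the disc $|z|\le R$, it is at most zero on the diameter and at most $2R^2$ on the arc. The harmonic measure of the arc at $z$ is $(2/\pi)|\arg\{(R+z)/(R-z)\}|$, which is at most $CR^{-2}$ for $|z|\le1/R$. The maximum principle completes the proof. □

**Theorem 4.** *Let $\beta\ge1$ and $1/2<\alpha<\beta$. There is a constant $C$ such that, for all large $n$ and all $A\ge0$, every estimator with $d_n(\tilde\xi,F)\ge-A$ on $\mathcal F_\alpha$ satisfies*
$$
d_n(\tilde\xi,F)\le C\,\Pi_n(A)\quad\text{for some }F\in\mathcal F_\alpha\cap\mathcal F_\beta .
$$

*Proof.* For a bandwidth $h\to0$, consider the path
$$
\lambda_t=\lambda_0+ta_0^h,\qquad |t|\le ch^\beta .
$$
For small $c$ it lies in $\mathcal F_\beta$ and is $0$-regular, and $\|\lambda_t-\lambda_0\|_{C^\alpha}\to0$. The quantile moves by $O(h^\beta)=O(h)$, so $\|a_0^h-a_{\lambda_t}\|^2\le Ch$. With $u(t)=\mu(\lambda_t)$, (11) gives
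$$
\Gamma(\lambda_t)\le2u'(t)-\tfrac12E_{\lambda_t}\psi^2+C(nh+D_\alpha).\tag{13}
$$
Let $c_0$ be a small constant, chosen below.

First suppose $A+D_\alpha>c_0D_\beta$, so that $\Pi_n(A)\asymp D_\beta$. Take $h=n^{-1/(2\beta+1)}$. If $\Gamma$ exceeded a large multiple of $D_\beta$ along the whole path, (13) would give $u'\ge u^2/4+C'D_\beta$ with $C'$ large. Such an inequality cannot hold on an interval longer than $2\pi(C'D_\beta)^{-1/2}$. The path has length $2cD_\beta^{-1/2}$, so this case is proved.

Now suppose $B=A+D_\alpha\le c_0D_\beta$. Take
$$
R^2=\log(eD_\beta/B),\qquad h=(nR^2)^{-1/(2\beta+1)}.
$$
Then $R(nh)^{1/2}=h^{-\beta}$ and $B^{1/2}h^{-\beta}=\Pi_n(A)\le CD_\beta$. Also $BR^2/(nh)\le R^3B/D_\beta$. Choosing $c_0$ small therefore makes $R\ge2$, $h_B\le h$, and $BR^2/(nh)$ as small as we wish.

By Lemma 2 and the mean value theorem, there is a $t$ with $|u'(t)|\le CB^{1/2}h^{-\beta}$. Fix this $t$. If $\Gamma(\lambda_t)\le0$, we are done. Otherwise (13) gives $E_{\lambda_t}\psi^2\le CD_\beta$.

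Put $w=a_{\lambda_t}^{h_B}-a_0^h$. Then $\|w\|^2\le Ch$, $\|w\|_\infty\le C$ and $\|w\|_{C^\alpha}\le CB^{1/2}$. Hence $\lambda_t+\theta w$ is $B$-central for real $|\theta|\le R(nh)^{-1/2}$. By Lemma 2 and (10), Lemma 3 applies to
$$
z\mapsto cB^{-1/2}\mu\{\lambda_t+cz(nh)^{-1/2}w\}
$$
for a small $c$. Cauchy's estimate gives $|\partial_w\mu(\lambda_t)|\le CB^{1/2}R(nh)^{1/2}$. Finally, apply (11) with $a=a_0^h+w=a_{\lambda_t}^{h_B}$. We obtain
$$
\Gamma(\lambda_t)\le CB^{1/2}\{h^{-\beta}+R(nh)^{1/2}\}+CB\le C\,\Pi_n(A).\qquad\square
$$

For an interval of values of $\beta$, about $\log n$ scales compete for the total variation of $\mu$ that Lemma 2 allows.

**Theorem 5.** *Let $1\le\alpha<\beta_1<\beta_2$. There is a constant $C$ such that, for all large $n$, every estimator with $d_n(\tilde\xi,F)\ge0$ on $\mathcal F_\alpha$ satisfies*
$$
d_n(\tilde\xi,F)\le C\,\Pi_n^*(\beta)\quad\text{for some }\beta\in[\beta_1,\beta_2]\text{ and }F\in\mathcal F_\beta .
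$$

*Proof.* Put $B=D_\alpha$ and $a=a_0^{h_B}$, and let $R^2$ be a large multiple of $\log n$. For $\beta\in[\beta_1,\beta_2]$ let
$$
h=(n\log^2n)^{-1/(2\beta+1)},\qquad t_\beta=ch^\beta,\qquad \lambda_{t,\theta}=\lambda_0+ta+\theta(a_0^h-a).
$$
Consider $0\le t\le t_{\beta_1}$ and real $|\theta|\le R(nh)^{-1/2}$. Both parameters are $o(B^{-1/2})$, so $\lambda_{t,\theta}$ is $B$-central. Since $B^{-1/2}\le h_B$ for $\alpha\ge1$, we have
$$
\|a-a_{\lambda_{t,\theta}}\|^2\le C(h_B+t+|\theta|)\le Ch_B.
$$
Define $v(t,\theta)=\partial_t\mu(\lambda_{t,\theta})+C_1B$, with $C_1$ large. By (11) and Lemma 2,
$$
0\le\Gamma(\lambda_{t,\theta})\le2v(t,\theta),\qquad \int_0^{t_{\beta_1}}v(t,\theta)\,dt\le CB^{1/2}.\tag{14}
$$

The function $v(t,0)$ does not depend on $\beta$. At least $c\log n$ of the intervals $I_\beta=(t_\beta/2,t_\beta]$ are disjoint. We can therefore fix $\beta$ with
$$
\int_{I_\beta}v(t,0)\,dt\le CB^{1/2}/\log n .\tag{15}
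$$

By (10), the bound $|\psi|\le n\tau$ and Cauchy's estimate in $t$ with radius $n^{-1/2}$, we have $|v(t,\theta)|\le n^C\exp(Cnh|\theta|^2)$ for complex $\theta$. Together with (14), this allows us to apply Lemma 3 in $L^1(I_\beta)$. It gives
$$
\int_{I_\beta}|v(t,\theta)|\,dt\le CB^{1/2}\quad\text{for complex }|\theta|\le\delta=\frac{c}{R(nh)^{1/2}} .
$$
Let $\bar v(t)$ be the average of $|v(t,\theta)|$ over the circle $|\theta|=\delta$. Then $\int_{I_\beta}\bar v\le CB^{1/2}$.

For $t\in I_\beta$ we have $(t/\delta)^2\le C/\log n$. Nonnegativity removes the linear term in $\theta$, and Cauchy's formula bounds the rest:
$$
v(t,t)\le v(t,t)+v(t,-t)\le2v(t,0)+C(t/\delta)^2\bar v(t).
$$
With (15), this gives $\int_{I_\beta}v(t,t)\,dt\le CB^{1/2}/\log n$. Since $\lambda_{t,t}=\lambda_0+ta_0^h$ belongs to $\mathcal F_\beta$, (14) shows that some member of $\mathcal F_\beta$ has
$$
\Gamma\le\frac{CB^{1/2}}{t_\beta\log n}\le C\,\Pi_n^*(\beta).\qquad\square
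$$

**Corollary 6.** *The following hold for every estimator and all large $n$.*

*(i) Let $\beta\ge1$ and $1/2<\alpha<\beta$. For each $c>0$ there is a $c'>0$ such that, if $d_n\ge cD_\beta$ throughout $\mathcal F_\beta$, then $d_n\le-c'D_\beta$ somewhere in $\mathcal F_\alpha$.*

*(ii) Let $\alpha>1$ and $\epsilon>0$. For some $F\in\mathcal F_\alpha$,*
$$
d_n(\tilde\xi,F)\le n^{-1/(4\alpha+2)+\epsilon}\sup_{h>0}d_n(\mathrm{KQ}_n(h),F).
$$

*(iii) Let $\alpha>1/2$ and $A\ge0$. If $d_n\ge-A$ on $\mathcal F_\alpha$, then the saving at the single hazard $\lambda_0$ is at most $C\{(A+D_\alpha)\,n\log n\}^{1/2}$.*

*Proof.* For (i), apply Theorem 4 with $A=c'D_\beta$ and $c'$ small.

For (ii), Lemma 1 shows that the supremum is positive on $\mathcal F_\alpha$ and at least $cD_\beta$ on $\mathcal F_\beta$. If $\tilde\xi$ loses anywhere on $\mathcal F_\alpha$, the claim is immediate. Otherwise apply Theorem 4 with $A=0$ and $\beta$ large.

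For (iii), we may assume $B=A+D_\alpha\le cn/\log n$, since $d_n\le n$. Let $a=a_0^{h_B}$ and let $R^2$ be a large multiple of $\log n$. By (10) and Lemma 2, Lemma 3 applies to $cB^{-1/2}\mu(\lambda_0+czn^{-1/2}a)$. Thus $|\partial_a\mu(\lambda_0)|\le C(Bn\log n)^{1/2}$, and (11) completes the proof. □

These statements cover every way of selecting a bandwidth, with or without the bootstrap. For instance, take $\beta=1$ in (i). If a beta kernel estimator with any bandwidth rule saves on the order of $n^{2/3}$ throughout a Lipschitz ball, then it loses that order somewhere in each $\mathcal F_\alpha$ with $1/2<\alpha<1$.

## 4 ESTIMATORS ATTAINING THE BOUNDS

In this section, we construct estimators that attain both bounds when $\alpha>1$. Inequality (11) suggests their form. The mean of the correction $\psi$ should be bounded, should increase with a jump of the hazard at $\xi$, and should be steep when that jump is near zero. We first design such a mean function and then estimate it almost without bias.

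Fix $c_1>0$. Take $R>0$, an integer $k\ge0$, and bandwidths $h_j=4^jh_0$ for $0\le j\le k$, with $n^{-1/3}\le h_0$ and $2h_k\le n^{-c_1}$. Put
$$
r_j=\frac1{R(nh_j)^{1/2}}=2^{-j}r_0,\qquad \hat x_j=\frac{\mathrm{KQ}_n(2h_j)-\mathrm{KQ}_n(h_j)}{h_jr_j}.
$$
The statistic $r_j\hat x_j$ measures the jump at scale $h_j$. Its nonrandom part is
$$
b_j=\{b(2h_j)-b(h_j)\}/h_j,
$$
and $|b_j|\le Ch_j^\beta$ on $\mathcal F_\beta$. Let $x(F)$ be the vector with coordinates $b_j/r_j$.

Let $\varsigma$ be an even, rapidly decreasing probability density whose Fourier transform is smooth and supported in $[-1,1]$. For an integer $q\ge2$, let $\rho_q$ be the convolution of $\varsigma$ with $(1+t^2)^{-q}$. This function is even and entire. By the Paley–Wiener bounds for $\varsigma$,
$$
\rho_q(t)\asymp(1+t^2)^{-q},\qquad|\rho_q(t+\zeta)|\le C_qe^{2|\zeta|}(1+t^2)^{-q}\quad(t\in\mathbb R,\ \zeta\in\mathbb C).\tag{16}
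$$
Define
$$
\Phi(t)=\int_0^t\rho_q,\qquad \chi(s)=\int_s^\infty\rho_{q^2}(\sqrt t)\,dt .
$$
Both extend to entire functions.

Let $m=\lceil\log_4(k+1)\rceil$. For $x\in\mathbb R^{k+1}$, put $\theta_l=x_{l+1}/2-x_l$ and
$$
E_j=\frac j{k+1}+\sum_{l<j}\{1+\min(1,2^{j-l-m})\}\theta_l^2 .
$$
Let $P_j=\chi(E_j)$ for $j\le k$, and $P_{k+1}=0$. Our mean function is
$$
\Psi(x)=\sum_{j=0}^k(P_j-P_{j+1})\Phi(x_j).
$$

The $E_j$ increase with $j$, so the weights are nonnegative and $|\Psi|\le C$ on $\mathbb R^{k+1}$. Each $\theta_l$ is constant in the direction $(1/r_0,\dots,1/r_k)$. The derivative of $\Psi$ in this direction is therefore
$$
v(x)=\sum_l\frac{\partial_l\Psi(x)}{r_l}=\sum_j(P_j-P_{j+1})\frac{\rho_q(x_j)}{r_j}\ge0 .\tag{17}
$$

Summation by parts gives $\Psi=\sum_{j=0}^k\Psi_j$, where $\Psi_0=\chi(0)\Phi(x_0)$ and $\Psi_j=P_j\{\Phi(x_j)-\Phi(x_{j-1})\}$ for $j\ge1$. The function $\Psi_j$ depends only on $x_0,\dots,x_j$. Put
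$$
g_0=(1+x_0^2)^{-q},\qquad g_j=(1+E_j)^{-q^2}(1+x_{j-1}^2)^{-q}\quad(j\ge1).
$$

**Lemma 7.** *For real $x$ and complex $\zeta$, with $|\zeta|$ the Euclidean norm and constants independent of $k$,*
$$
|\Psi_j(x+\zeta)-\Psi_j(x)|\le C_qe^{C|\zeta|}g_j^{1-1/q},\qquad v(x)\ge\frac{c_q}{k+1}\sum_j\frac{g_j}{r_j}.\tag{18}
$$

*Proof.* By (16),
$$
|\Phi(t+\zeta)-\Phi(\infty)\,\mathrm{sign}(t)|\le C_qe^{C|\zeta|}(1+t^2)^{1-q},\qquad |\chi((t+\zeta)^2)|\le C_qe^{C|\zeta|}(1+t^2)^{1-q^2}.
$$
The first bound proves the assertion for $\Psi_0$.

Let $j\ge1$. We have $|E_j(x+\zeta)-E_j(x)|\le C(E_j^{1/2}|\zeta|+|\zeta|^2)$. Let $z$ be a square root of $E_j(x+\zeta)$ with nonnegative real part. Then $|z+E_j^{1/2}|\ge\max(E_j^{1/2},|z-E_j^{1/2}|)$, so $|z-E_j^{1/2}|\le C|\zeta|$. Consequently
$$
|P_j(x+\zeta)|\le C_qe^{C|\zeta|}(1+E_j)^{1-q^2}.
$$

Next, $x_j=2(x_{j-1}+\theta_{j-1})$ and $\theta_{j-1}^2\le E_j$. If $|x_{j-1}|\ge2E_j^{1/2}$, then $x_j$ has the sign of $x_{j-1}$ and at least its modulus. Hence
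$$
|\Phi(x_j+\zeta_j)-\Phi(x_{j-1}+\zeta_{j-1})|\le C_qe^{C|\zeta|}\Big(\frac{1+E_j}{1+x_{j-1}^2}\Big)^{q-1}.
$$
In the remaining case the last fraction is bounded below, so the same inequality holds. Multiplying the two bounds proves the first part of (18).

For the second part, $E_j-E_{j-1}\ge1/(k+1)$ gives
$$
P_{j-1}-P_j\ge\frac{c_q(1+E_j)^{-q^2}}{k+1},\qquad P_0-P_1\ge\frac{c_q}{k+1}.
$$
Insert these in (17). □

We now estimate $\Psi(x(F))$. Let $\Sigma$ be the covariance matrix of the variables $h_j^{-1/2}\int K(z)\{W_0(2h_jz)-W_0(h_jz)\}dz$. With $\hat J(\omega)=\hat K(2\omega)-\hat K(\omega)$,
$$
\Sigma_{jl}=\frac1{2\pi(h_jh_l)^{1/2}}\int\frac{\hat J(h_j\omega)\hat J(h_l\omega)}{\omega^2}\,d\omega .
$$
Since $\hat J$ has compact support away from zero, $\Sigma$ is a banded Toeplitz matrix. Its operator norm is bounded independently of $k$.

Estimate $\nu$ by
$$
\hat\nu=n^{2/3}\{\hat Q_n(p+n^{-1/3})-\hat\xi\}^2\,\frac{n(1-p)}{Y(\hat\xi)},
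$$
truncated to a compact interval in $(0,\infty)$ that contains all possible values of $\nu$. Applying (4) at both levels, with the increment bound for $Z$, gives $\hat\nu-\nu\prec n^{-1/3}$.

For $D_\alpha\le B\le n$ and a small constant $\varepsilon>0$, the proposed estimator is
$$
\mathrm{AQ}_n=\mathrm{KQ}_n(h_*)+\frac{\varepsilon B^{1/2}}n\,\hat\varphi,\qquad \hat\varphi=E_\eta\Psi(\hat x+\mathrm iR\hat\nu^{1/2}\eta).\tag{19}
$$
Here $E_\eta$ integrates over an auxiliary vector $\eta\sim N(0,\Sigma)$. By symmetry, $\hat\varphi$ is real.

**Lemma 8.** *Let $\alpha>1$. There are constants $q$, $C_0$ and $c_2>0$ with the following property. Put $\Theta=\exp[C_0\{R^2+R(k+1)^{1/2}\}]$, and suppose that*
$$
R^2\le c_2\log n,\qquad (k+1)^2\,\Theta\,B^{1/2}r_0=O(1).\tag{20}
$$
*Then for every sufficiently small $\varepsilon$, all large $n$ and all $F\in\mathcal F_\alpha$,*
$$
\Gamma(\mathrm{AQ}_n,F)\ge cD_\alpha-C\varepsilon^2B+c\,\varepsilon B^{1/2}v(x(F)),\tag{21}
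$$
*where $c$ and $C$ do not depend on $\varepsilon$.*

*Proof.* Expand the squared error of (19), and write $\mathrm{KQ}_n(h_*)-\xi$ as $G_0$ plus a remainder. By (9) and the Cauchy–Schwarz inequality,
$$
\Gamma(\mathrm{AQ}_n,F)\ge cD_\alpha-2\varepsilon B^{1/2}nE(\hat\varphi G_0)-C\varepsilon^2B\,E\hat\varphi^2 .\tag{22}
$$

We first replace $\hat\varphi$ by a function of Gaussian variables. Write $x=x(F)$ and $\eta'_j=(G_{2h_j}-G_{h_j})/(h_jr_j)$. By (6), $\hat x_j-x_j-\eta_j'\prec n^{-1/2}/h_j\le n^{-1/6}$. By (8) and $k+1\le\log n$,
$$
\|\mathrm{Cov}(\eta')-R^2\nu\Sigma\|_{\rm op}\prec n^{-c_1/2}.\tag{23}
$$
Put $\zeta=\eta'+\mathrm iR\nu^{1/2}\eta$ and $\varphi=E_\eta\Psi(x+\zeta)$. Gaussian concentration gives $Ee^{C|\zeta|}\le\Theta$ for a suitable $C_0$. The same bound holds with any value of $\hat\nu$ in place of $\nu$.

Cauchy's estimates applied to (18) give, for every complex vector $z$,
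$$
|\partial_l\Psi_j(x)|\le Cg_j^{1-1/q},\qquad|\partial_l\Psi_j(x+z)-\partial_l\Psi_j(x)|\le C|z|e^{C|z|}g_j^{1-1/q}.\tag{24}
$$
Since $g_j\le1$, it follows that $\hat\varphi-\varphi\prec\Theta n^{-1/6}$. For small $c_2$, $\Theta$ is bounded by as small a power of $n$ as we wish. Also $B^{1/2}\ge n^{\alpha/(2\alpha+1)}$, and this exponent exceeds $1/3$. Thus replacing $\hat\varphi$ by $\varphi$ changes $nE(\hat\varphi G_0)$ by $O_\prec(\Theta n^{1/3})=o(B^{1/2})$, and changes $E\hat\varphi^2$ by $o(1)$.

Next we evaluate the cross term. By (7),
$$
-n\,\mathrm{Cov}(\eta_l',G_0)=\{\nu\gamma_1+O(h_l^{\alpha'-1})\}/r_l .
$$
Gaussian integration by parts gives
$$
-nE(\varphi G_0)=\sum_l\frac{\nu\gamma_1+O(h_l^{\alpha'-1})}{r_l}\,E\,\partial_l\Psi(x+\zeta).\tag{25}
$$

The expectation of an entire function of exponential type at $x+\zeta$ depends on the Gaussian vector $\zeta$ only through
$$
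E\zeta\zeta^{\mathsf T}=\mathrm{Cov}(\eta')-R^2\nu\Sigma.
$$
Indeed, its Taylor series can be integrated term by term, and this matrix determines the expectations of all monomials in $\zeta$. We may therefore replace $\zeta$ in (25) by $\zeta_++\mathrm i\zeta_-$. Here $\zeta_\pm$ are independent centered real Gaussian vectors whose covariances are the positive and negative parts of that matrix. By (23), $E|\zeta_\pm|^2\prec n^{-c_1/2}$.

Now use (24), the fact that $\partial_l\Psi_j=0$ for $l>j$, and $\sum_{l\le j}r_l^{-1}\le2/r_j$. For some $c_3>0$ depending only on $\alpha$ and $c_1$,
$$
-nE(\varphi G_0)\ge\nu\gamma_1v(x)-Cn^{-c_3}\sum_jg_j^{1-1/q}/r_j .
$$
Choose $q\ge\max(2,2/c_3)$. Considering whether or not $g^{1/q}\ge n^{-c_3/2}$ shows that
$$
n^{-c_3}g^{1-1/q}\le n^{-c_3/2}g+n^{-1}.
$$
Since $\sum_j(nr_j)^{-1}=o(1)$, the second part of (18) gives
$$
-nE(\varphi G_0)\ge c\,v(x)-o(1).\tag{26}
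$$

Finally, (18), $|\Psi(x)|\le C$ and $g_j^{2-2/q}\le g_j$ imply
$$
E\varphi^2\le C+C(k+1)\Theta\sum_jg_j\le C+C(k+1)^2\Theta r_0v(x)\le C+CB^{-1/2}v(x).
$$
Insert this and (26) in (22). For small $\varepsilon$, the negative term $C\varepsilon^2B^{1/2}v(x)$ is absorbed by the positive term $c\varepsilon B^{1/2}v(x)$. This proves (21). □

Like Lemma 1, this lemma holds for every radius, and hence also on the smoother classes.

**Theorem 9.** *Let $\alpha>1$.*

*(a) Let $\beta>\alpha$. There is a $c>0$ such that, for all large $n$ and every $A\ge0$, an estimator of the form (19) satisfies*
$$
\inf_{\mathcal F_\alpha}d_n\ge cD_\alpha-A,\qquad\inf_{\mathcal F_\beta}d_n\ge c\,\Pi_n(A).
$$

*(b) Let $\alpha<\beta_1<\beta_2$. There is a $c>0$ such that, for all large $n$, a single estimator of the form (19) satisfies*
$$
\inf_{\mathcal F_\alpha}d_n\ge cD_\alpha,\qquad\inf_{\mathcal F_\beta}d_n\ge c\,\Pi_n^*(\beta)\quad\text{for every }\beta\in[\beta_1,\beta_2].
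$$

*Proof.* For (a), take $B$ as in (1), and let
$$
k=0,\qquad R^2=c_2\log(eD_\beta/B),\qquad h_0=(nR^2)^{-1/(2\beta+1)}.
$$
Then $r_0=h_0^\beta\le CD_\beta^{-1/2}$. After decreasing $c_2$ if necessary, $\Theta\le C(D_\beta/B)^{1/2}$, so (20) holds. Since $v\ge0$ and $B\le A+D_\alpha$, the first assertion follows from (21) for small $\varepsilon$.

On $\mathcal F_\beta$ we have $|x_0|\le C$, so $v\ge c/r_0$. Also $B^{1/2}/r_0\asymp\Pi_n(A)\ge B$. Thus (21) gives the second assertion for small $\varepsilon$.

For (b), take $B=D_\alpha$, $R^2=c_2\log n$ and $h_0=n^{-1/(\alpha+\beta_1+1)}$. Let $k$ be the largest integer with $h_k\le n^{-1/(2\beta_2+2)}$. Then $4^m\asymp k\asymp\log n$. Since $B^{1/2}r_0$ is bounded by a negative power of $n$, (20) holds for small $c_2$. For small $\varepsilon$, (21) becomes
$$
\Gamma\ge cD_\alpha+cD_\alpha^{1/2}v(x(F)).
$$
It remains to bound $v(x(F))$ from below on $\mathcal F_\beta$.

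We have $|b_j|\le C_2h_j^\beta$, uniformly in $\beta\in[\beta_1,\beta_2]$. Let $i$ be the largest index with $C_2h_i^\beta\le2^{-m-1}r_i$. Then
$$
h_i\asymp(n\log^2n)^{-1/(2\beta+1)},\qquad 0\le i<i+m<k,\qquad |b_l|\le r_{i+m}/2\quad(l\le i).
$$
Let $j$ be the largest index in $[i,i+m]$ such that $|b_l|\le r_j$ for all $l\le j$. The index $i$ has this property, so $j$ exists.

Since $\theta_l=(b_{l+1}-b_l)/r_l$, we have $|\theta_l|\le2^{1+l-j}$ for $l<j$. Hence $E_j\le C$, and also $|x_j|\le1$. The $j$th term of (17) gives
$$
v\ge c\min(1,E_{j+1}-E_j)/r_j .\tag{27}
$$

We claim that $E_{j+1}-E_j\ge c\,2^{-m-(j-i)}$. If $j=i+m$, this follows from $E_{j+1}-E_j\ge1/(k+1)\ge4^{-m}$.

If $j<i+m$, maximality gives an $l\in(i,j+1]$ with $|b_l|>r_{j+1}\ge2|b_i|$. Thus $\sum_{l=i}^jr_l|\theta_l|\ge r_j/4$. By the Cauchy–Schwarz inequality and the definition of $E_j$,
$$
\frac1{16}\le\Big(\sum_{l=i}^j2^{j-l}|\theta_l|\Big)^2\le2^{j-i+1}\sum_{l=i}^j2^{j-l}\theta_l^2\le2^{j-i+1+m}(E_{j+1}-E_j).
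$$
This proves the claim. Substituting it in (27) gives
$$
v\ge\frac{c}{2^mr_i}\asymp(nh_i)^{1/2}\asymp D_\beta^{1/2}(\log n)^{-1/(2\beta+1)},
$$
which completes the proof. □

Theorems 4, 5 and 9 together establish the exact orders (1) and (2).

## 5 AN ILLUSTRATIVE EXAMPLE

Consider the model simulated by Park (2006), in which the lifetime and censoring distributions are standard exponential. Our assumptions hold with $\lambda_0=1$, $\varrho=1/2$ and any $\tau>-2\log(1-p)$. Suppose that the estimator must be no worse than the PL quantile on $\mathcal F_{3/2}$. Table 1 gives the orders of the largest guaranteed savings on three smoother balls.

Table 1: Orders of the guaranteed saving on $\mathcal F_\beta$

| $\beta$ | No constraint | No loss on $\mathcal F_{3/2}$, one $\beta$ | No loss on $\mathcal F_{3/2}$, all $\beta\in[2,5]$ |
|---|---|---|---|
| 2 | $n^{4/5}$ | $n^{31/40}(\log n)^{2/5}$ | $n^{31/40}(\log n)^{-1/5}$ |
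| 3 | $n^{6/7}$ | $n^{45/56}(\log n)^{3/7}$ | $n^{45/56}(\log n)^{-1/7}$ |
| 5 | $n^{10/11}$ | $n^{73/88}(\log n)^{5/11}$ | $n^{73/88}(\log n)^{-1/11}$ |

By Corollary 6(iii), an estimator meeting this requirement saves at most $Cn^{7/8}(\log n)^{1/2}$ at the exponential distribution itself. This holds even if it was designed for that distribution. A rule that achieves the saving $n^{10/11}$ there must therefore be worse than the PL quantile at some other member of $\mathcal F_{3/2}$.

## 6 CONCLUDING REMARKS

We have found the exact order of the improvement over the PL quantile that can be guaranteed at a fixed level when the hazard has unknown Hölder smoothness above one. No data-driven local bandwidth keeps a fixed fraction of the best bandwidth's saving uniformly over such a ball. If losses are ruled out, the attainable saving is the geometric mean of the savings for the rough and smooth classes, with the logarithmic factors in (1) and (2).

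The results concern orders, and we have not determined the constants. The estimator (19) is a kernel estimator with a nonlinear correction, its tuning constants depend on the bounds defining the model, and we have not studied it in small samples. For $1/2<\alpha\le1$, Theorem 4 remains valid, but we do not claim that it is attained. Levels $p$ tending to the boundary and global bandwidths under integrated loss are not covered.
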